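# On Certifying Normality and Ratio Consistency for Random Forests from a Single Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confidence intervals for random forests and other infinite-order U-statistics (IOUS) rest on two properties: asymptotic normality of the forest and ratio consistency of its variance estimator. The standard guarantees require a kernel size $k=o(n)$ and conditions on the unknown distribution. When $k$ is proportional to $n$, either property can fail. We show that both can be verified from the one sample at hand. Draw a random bag of observations, fit the kernel on two independent subsamples of the bag, and compare the standardized difference with the normal law. The probability that this check is passed and the Wald interval misses a fixed center is at most the nominal error, plus a term that vanishes with the tolerance of the check. This holds uniformly over all kernels and all distributions, for $k/n$ bounded away from 0 and 1. No moment, stability or linearity condition is used. Conversely, the check can be passed with probability tending to one exactly when differences of overlapping fits are asymptotically normal. The proof combines Hardy's uncertainty principle, reverse hypercontractivity for subsampling, and analytic continuation of the Hoeffding decomposition.

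## 1. Introduction

Let $\mathcal D_n=\{X_i\}_{i=1}^n$ be i.i.d. observations and let $h$ be a symmetric function of $k$ of them. The associated U-statistic (Hoeffding, 1948) is

$$U_n=\binom nk^{-1}\sum_{S\subset\mathcal D_n,\ |S|=k}h(S).$$

A subsampled random forest has this form, with $h(S)$ the prediction of a tree and with $k$ growing with $n$. Its uncertainty is usually reported through the Wald interval $U_n\pm z_{\alpha/2}\hat V^{1/2}$.

Two lines of work support this interval. Mentch and Hooker (2016), Wager and Athey (2018), DiCiccio and Romano (2022), and Peng, Coleman and Mentch (2022) prove asymptotic normality when $k=o(n)$ and a linear term dominates. Variance estimators are studied by Wang and Lindsay (2014), Wager and Athey (2018), and Peng, Mentch and Stefanski (2021). Xu, Zhu and Shao (2022) show that for large $k$ the variance is governed by a peak region of overlaps. They obtain an unbiased estimator for $k\le n/2$ and prove its ratio consistency for $k=O(n^{1/2-\epsilon})$, under conditions on four-way overlaps.

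However, forests are commonly fitted with $k$ proportional to $n$. Xu, Zhu and Shao leave three questions open in this regime: normality, ratio consistency, and variance estimation for $k>n/2$. Their nearest-neighbor example shows that no universal central limit theorem exists. They also point out that a user can hardly know in advance which behavior a given kernel has. We ask whether the data can decide.

Our contribution has three parts. First, we give a one-dimensional goodness-of-fit check that certifies normality and the variance estimate together. It is sound for every kernel and every distribution, including $k>n/2$ (Theorem 4.3). To our knowledge, no earlier certificate applies to arbitrary statistics. Second, we characterize the kernels that pass the check (Theorem 4.5). They include asymptotically linear forests and also kernels with no linear term. Third, we develop the tools needed when the check is passed on only some data sets. In that case the forest need not be normal, and we construct a normal statistic that agrees with it on those data sets.

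We begin with the variance formula on which the check is built.

## 2. Variance of U-statistics

Observations take values in a standard Borel space. The distribution and the Borel kernel may change with $n$. The kernel may be randomized, with fresh randomness at every evaluation.

For a sample $A$ of size at least $k$, let $\mu_A$ be the law of $h(S)$ when $S$ is a uniform size-$k$ subset of $A$. Then $U_n$ is the mean of $\mu_{\mathcal D_n}$. Let $M_n$ be its smallest median.

Suppose, for this section only, that $V^{(h)}=\mathrm{Var}(h(S))$ is positive and finite. Let $a_j$ be the share of this variance carried by Hoeffding components of order $j$. At sample size $N$,

$$\mathrm{Var}(U_N)=V^{(h)}\sum_{j\ge1}a_j\binom kj\Big/\binom Nj\approx V^{(h)}K(k/N),\qquad K(\rho)=\sum_{j\ge1}a_j\rho^j. \tag{1}$$

Here $k/N$ is the typical overlap fraction of two subsamples, so (1) expresses the peak region dominance of Xu, Zhu and Shao. Their decomposition $\mathrm{Var}(U_N)=V^{(h)}-V^{(s)}$ gives the expected variance of the trees within a sample of size $N$:

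$$V^{(s)}\approx V^{(h)}\{1-K(k/N)\}. \tag{2}$$

Let $\mathcal K$ be the class of series $\sum_{j\ge1}a_j\rho^j$ with $a_j\ge0$ and $\sum_j a_j\le1$. Missing mass represents tree randomness or components of diverging order. The class is compact under locally uniform convergence on $[0,1)$, and its members satisfy $0\le K(\rho)\le\rho$.

## 3. Methodology

### 3.1 Existing Diagnostics and Limitations

Inspecting a resampling distribution is an old practice. Beran (1997) and Kleiner et al. (2013) propose diagnostics for bootstrap failure. Cavaliere, Fanelli and Georgiev (2025) test the normality of a bootstrap distribution to detect specification failures. For linear statistics, Mammen (1992) shows that bootstrap consistency is equivalent to normality. Hartigan (1975) characterizes when a statistic and its subsample values are jointly normal with the covariance of a sample mean. These results do not bound the probability of a false certificate over all statistics.

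The closest guarantee is that of Maurer and Pontil (2018). They certify normality from data, given known uniform bounds on the first and second differences of the statistic. For a general bounded kernel of size proportional to $n$, their bound is vacuous.

### 3.2 An Alternative View

We examine the whole distribution behind (2). We use two-stage sampling, as in the little bags of Sexton and Laake (2009) and Athey, Tibshirani and Wager (2019), but with a random bag size.

Draw $N$ uniformly from $\{k+1,\dots,n\}$, and draw a uniform size-$N$ subset $A$ of $\mathcal D_n$. Then draw $H_1,H_2$ independently from $\mu_A$.

A *fit* is any random pair $(\hat v,\hat K)\in(0,\infty)\times\mathcal K$. It may depend in any way on the data and on earlier simulation. Define

$$Y=\frac{H_1-H_2}{\sqrt{2\hat v\{1-\hat K(k/N)\}}},\qquad \Delta_n=\sup_x|P_*(Y\le x)-\Phi(x)|,\qquad \hat V=\hat v\,\hat K(k/n),$$

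where $P_*$ conditions on the data and the fit. Thus $\hat v$ estimates the kernel variance and $\hat V$ estimates the forest variance. The check is passed when $\Delta_n\le\delta$.

## 4. Theoretical Results

### 4.1 Two Structural Facts

Given the bag, $H_1-H_2$ has a nonnegative characteristic function. Laws of this kind cannot average to a normal law unless they all equal it.

**Proposition 4.1 (Gaussian rigidity).** *Let $\nu_n$ be random probability measures with nonnegative characteristic functions. If $E\nu_n\Rightarrow N(0,\tau)$ with $\tau>0$, then $\nu_n\Rightarrow N(0,\tau)$ in probability.*

This is a sequential form of a known consequence of Hardy's theorem; see Jaming, Matolcsi and Révész (2009).

The second fact transfers information from subsamples to new samples. Let $A_t$ keep each observation independently with probability $t$. Regard samples as multisets. Let $d(A,\mathcal E)$ be the least number of insertions and deletions that turn $A$ into a member of $\mathcal E$.

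**Proposition 4.2 (From subsamples to new samples).** *Let $1/2\le t<1$ and $0<\epsilon<1$. Let $\mathcal E$ be a Borel set of finite samples, and put $u=P(A_t\in\mathcal E\mid\mathcal D_n)$.*

*(a) With $q=(1-t)/t$,*
$$P(u\le\epsilon)\,P(u\ge1-\epsilon)\le(4\epsilon)^q.$$

*(b) With $q'=1/\log(1-t+te)-1$, if $P(u\ge1-\epsilon)\ge p>0$, then*
$$E\min\{d(A_t,\mathcal E),\log(1/\epsilon)\}\le\log2+\frac{\log(1/p)}{q'}.$$

Neither bound depends on $n$. Both follow from reverse hypercontractive inequalities, in the tradition of Borell (1982) and Mossel, Oleszkiewicz and Sen (2013). Nair and Wang (2017) treat the related binary erasure channel. The proofs of both propositions are in Appendix B.

### 4.2 Assumptions

The main theorem uses no assumption. The following two conditions serve only to describe when the check is passed and what the center of the interval is.

**Assumption 1 (Normal differences).** There are $v_n>0$ with the following property. Whenever size-$k$ samples $S,S'$ share $d_n$ observations and $\limsup d_n/k<1$, the sequence $\{h(S)-h(S')\}/\sqrt{2v_n}$ is tight and all its limit laws are normal. For $d_n=0$ the limit is $N(0,1)$.

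**Assumption 2 (No influential observations).** For every fixed $r$ and every sequence $N\le n$ with $\liminf N/k>1$,
$$\max_{R\subset\mathcal D_N,\ |R|\le r}d_K(\mu_{\mathcal D_N\setminus R},\mu_{\mathcal D_N})\to0$$
in probability. Here $d_K$ is the Kolmogorov distance.

### 4.3 Main Results

**Theorem 4.3 (Soundness).** *For every $\gamma\in(0,1/2)$ and $\varepsilon>0$ there are $\delta>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $\gamma\le k/n\le1-\gamma$. Take any distribution, any kernel and any fit.*

*Then there are constants $c\in\mathbb R$, $v_0>0$ and $\sigma\ge0$, and standard normal variables $Z,Z'$ on a possibly enlarged probability space, for which the following holds. With probability at least $1-\varepsilon$, either $\Delta_n>\delta$, or*

$$|\hat v-v_0|+|\hat V-\sigma^2|\le\varepsilon v_0 \tag{3}$$

*and*

$$|M_n-c-\sigma Z|+\big|h(X_1,\dots,X_k)-c-\sqrt{v_0}\,Z'\big|\le\varepsilon\sqrt{v_0}. \tag{4}$$

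Thus, on the data sets that pass, (4) gives normality and (3) gives consistent estimates of the variances of the normal approximations. In particular, the rejection probability bounds the distance to normality:

$$\sup_x\big|P\{h(X_1,\dots,X_k)\le c+x\sqrt{v_0}\}-\Phi(x)\big|\le P(\Delta_n>\delta)+2\varepsilon.$$

For the Wald interval we add two observable requirements. The forest variance should not be negligible relative to the kernel variance, and the mean of the trees should be near their median. Define

$$\mathcal A=\big\{\Delta_n\le\delta,\ \ \hat V\ge\kappa\hat v,\ \ |U_n-M_n|\le\delta\sqrt{\hat v}\big\}.$$

**Corollary 4.4 (Certified Wald interval).** *Given $\gamma,\varepsilon$ as above and $\alpha,\kappa\in(0,1)$, there are $\delta$ and $n_0$ such that, in the setting of Theorem 4.3, some constant $c$ satisfies*

$$P\big(\mathcal A,\ |U_n-c|>z_{\alpha/2}\hat V^{1/2}\big)\le\alpha+\varepsilon.$$

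*For an independent replication, marked by primes,*

$$P\big(\mathcal A\cap\mathcal A',\ |U_n-U_n'|>z_{\alpha/2}(\hat V+\hat V')^{1/2}\big)\le\alpha+\varepsilon.$$

*Both bounds hold with any other estimator $\tilde V$ in place of $\hat V$, if $|\tilde V/\hat V-1|\le\delta$ is added to $\mathcal A$.*

The last statement allows a user to audit the matched sample estimator or the infinitesimal jackknife. The next result shows when the check is passed.

**Theorem 4.5 (Completeness).** *Let $k/n\to\beta\in(0,1)$.*

*(a) There is a fit with $\Delta_n\to0$ in probability if and only if Assumption 1 holds.*

*(b) Suppose Assumption 2 holds and $\liminf P(\Delta_n\le\delta_n)>0$ for some $\delta_n\to0$. Then Assumption 1 holds. Moreover, for every $\varepsilon$ and all large $n$, the conclusion of Theorem 4.3 holds with $\delta=\delta_n$ and with $c$ a median of $h(X_1,\dots,X_k)$.*

*(c) Suppose Assumption 1 holds, $(h-\theta)^2/v_n$ is uniformly integrable with $\theta=Eh$, and $\liminf\mathrm{Var}(U_n)/V^{(h)}>0$. Then every fit with $\Delta_n\to0$ in probability satisfies*

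$$\frac{\hat V}{\mathrm{Var}(U_n)}\xrightarrow{P}1,\qquad \frac{U_n-M_n}{\sqrt{\hat v}}\xrightarrow{P}0,\qquad \frac{U_n-\theta}{\hat V^{1/2}}\Rightarrow N(0,1).$$

Without some condition such as Assumption 2, no procedure can have the mean or the median as its center. The reason is the one given by Bahadur and Savage (1956).

**Example 1.** Let $h$ be the sample average. Put $P_0=N(0,1)$, and let $P_1$ replace each observation by the value $n$ with probability $1/n$. Under $P_1$, both the mean and the median of $U_n$ tend to 1. However, $P_1^n\ge(1-1/n)^nP_0^n$. Suppose a procedure certifies a shrinking interval around 0 with probability tending to one under $P_0$. Then it does so under $P_1$ with probability at least $e^{-1}-o(1)$.

### 4.4 Proof Roadmap

The proof of Theorem 4.3 in Appendix C has five steps.

1. By Proposition 4.1, a normal pooled distribution forces normal differences within most bags.
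2. By Proposition 4.2(a), all data sets that pass give nearly the same fit.
3. By Hardy's theorem, no bounded set of observations is influential in a data set that passes.
4. We repair the kernel on the other data sets. By Proposition 4.2(b), the repaired kernel has normal differences on nearly all data sets.
5. The characteristic function of a difference is a power series in the overlap. We continue it to overlap zero, where the two fits are independent, and apply Cramér's theorem.

## 5. Application to Random Forests

The kernel can be a single tree. It can also be a complete forest built on $S$ from trees of any size $k_0\le k$. In the second case $U_n$ is the original forest with tree size $k_0$, so small trees are covered and no data are held out.

**Algorithm 1: Certified Wald interval.**

1. Generate $B$ independent copies of $(N,H_1,H_2)$.
2. Choose a fit. One option is nonnegative least squares of $(H_1-H_2)^2/2$ on a constant and the functions $1-(k/N)^j$.
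3. Generate $B$ fresh copies and compute the Kolmogorov–Smirnov distance of $Y$ from $\Phi$.
4. Report the Wald interval if this distance is at most $\delta/2$ and the other requirements in $\mathcal A$ hold.

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), step 3 estimates $\Delta_n$ to within $\delta/2$, except with probability $2e^{-B\delta^2/2}$. The number of refits needed for this check therefore does not depend on $n$. A poor fit in step 2 can cause a rejection, but it cannot invalidate the guarantee.

### 5.1 Extension to General Statistics

Theorem 4.3 also certifies the interval $h(X_1,\dots,X_k)\pm z_{\alpha/2}\hat v^{1/2}$. Since $k/n$ can be close to 1, this covers any symmetric statistic computed from all but a small fixed fraction of the data. Examples are bootstrap forests with greedy splits and forests with finitely many trees. The estimate $\hat v$ includes the Monte Carlo variance.

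### 5.2 Relation to Existing Normality Theories

**Example 2.** Suppose $h(S)=\theta+\sum_{X_i\in S}\psi_n(X_i)+o_P(\sqrt{v_n})$. Here the summands are centered, satisfy Lindeberg's condition, and have total variance $v_n$. This is the representation that Hájek projection arguments give for a forest built on $S$. The difference of two fits is then asymptotically a sum of independent terms, so Assumption 1 holds.

**Example 3.** Let $X_i\sim N(0,I_p)$ with $p\to\infty$, and let $h(S)$ be the sum of $\langle X_i,X_j\rangle$ over pairs in $S$. The linear term is zero. The difference of two fits is a sum of $p$ i.i.d. centered Gaussian quadratic forms, which have bounded kurtosis. Hence Assumption 1 holds, and $K(\rho)=\rho^2$.

**Example 4.** Take the nearest-neighbor kernel discussed by Xu, Zhu and Shao, with no ties in distance. Both subsamples contain the nearest point of the bag with probability at least $(k/n)^2$. Then $Y$ has an atom at zero, and $\Delta_n\ge(k/n)^2/2$ for every fit.

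## 6. Discussion

Normality and ratio consistency are usually derived from assumptions on an unknown population. We have shown that for subsampled ensembles they can be checked on the data, with an error guarantee that is uniform over all kernels. Several issues remain open.

First, our proof uses compactness and gives no explicit value of $\delta$. A quantitative version is needed before the tolerance can be calibrated in practice.

Secondly, the guarantee bounds the probability of certifying and missing. It gives coverage conditional on certification only after division by the probability of certification.

Thirdly, we do not determine which greedy forests satisfy Assumption 1 when $k$ is proportional to $n$. Nor do we address the bias of a forest for the regression function.

## References

Athey, S., Tibshirani, J. and Wager, S. (2019). Generalized random forests. *Ann. Statist.* 47, 1148–1178.

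Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

Beran, R. (1997). Diagnosing bootstrap success. *Ann. Inst. Statist. Math.* 49, 1–24.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* 180, 225–234.

Cavaliere, G., Fanelli, L. and Georgiev, I. (2025). Bootstrap diagnostic tests. Preprint.

Cramér, H. (1936). Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.* 41, 405–414.

DiCiccio, C. and Romano, J. (2022). CLT for U-statistics with growing dimension. *Statist. Sinica* 32.

Hardy, G. H. (1933). A theorem concerning Fourier transforms. *J. London Math. Soc.* 8, 227–231.

Hartigan, J. A. (1975). Necessary and sufficient conditions for asymptotic joint normality of a statistic and its subsample values. *Ann. Statist.* 3, 573–580.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

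Jaming, P., Matolcsi, M. and Révész, S. G. (2009). On the extremal rays of the cone of positive, positive definite functions. *J. Fourier Anal. Appl.* 15, 561–582.

Kleiner, A., Talwalkar, A., Agarwal, S., Stoica, I. and Jordan, M. I. (2013). A general bootstrap performance diagnostic. *Proc. KDD*.

Mammen, E. (1992). Bootstrap, wild bootstrap, and asymptotic normality. *Probab. Theory Related Fields* 93, 439–455.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18, 1269–1283.

Maurer, A. and Pontil, M. (2018). Empirical bounds for functions with weak interactions. arXiv:1803.03934.

Mentch, L. and Hooker, G. (2016). Quantifying uncertainty in random forests via confidence intervals and hypothesis tests. *J. Mach. Learn. Res.* 17.

Mossel, E., Oleszkiewicz, K. and Sen, A. (2013). On reverse hypercontractivity. *Geom. Funct. Anal.* 23, 1062–1097.

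Nair, C. and Wang, Y. N. (2017). Reverse hypercontractivity region for the binary erasure channel. *Proc. ISIT*.

Peng, W., Coleman, T. and Mentch, L. (2022). Rates of convergence for random forests via generalized U-statistics. *Electron. J. Stat.* 16, 232–292.

Peng, W., Mentch, L. and Stefanski, L. (2021). Bias, consistency, and alternative perspectives of the infinitesimal jackknife. arXiv:2106.05918.

Sexton, J. and Laake, P. (2009). Standard errors for bagged and random forest estimators. *Comput. Statist. Data Anal.* 53, 801–811.

Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *J. Amer. Statist. Assoc.* 113, 1228–1242.

Wang, Q. and Lindsay, B. (2014). Variance estimation of a general U-statistic with application to cross-validation. *Statist. Sinica* 24, 1117–1141.

Xu, T., Zhu, R. and Shao, X. (2022). On variance estimation of random forests with infinite-order U-statistics. arXiv:2202.09008.

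## Appendix A. Notation and Technical Lemmas

Write $\hat\mu$ for the characteristic function of $\mu$, and put $\phi_A=\hat\mu_A$. Let $g_w(s)=e^{-ws^2}$, the characteristic function of $N(0,2w)$. Define

$$\|f\|^2=\int|f(s)|^2\,d\Phi(s).$$

The distance $\|\hat\mu-\hat\nu\|$ is unchanged by a common translation. It metrizes weak convergence of probability measures. Indeed, convergence in this norm gives tightness by the usual truncation inequality, and it identifies every limit point.

Sets defined by the existence of a nearby sample are analytic, and hence universally measurable. Within expectations we use Borel versions.

We need two classical results.

**(H)** *Let $\tau>0$. If a probability measure satisfies $\nu\le C\,N(0,\tau)$ and $|\hat\nu(s)|\le Ce^{-\tau s^2/2}$, then $\nu=N(0,\tau)$.*

This is the uncertainty principle of Hardy (1933), applied to the density of $\nu$.

**(C)** *If $|\hat\mu_n|^2\to g_w$ pointwise with $w>0$, then $\mu_n$, centered at a median, converges to $N(0,w)$.*

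The symmetrization inequality gives tightness. Cramér (1936) proved that independent variables with a normal sum are normal, and this identifies every limit point.

**Lemma A.1 (Peak region formula).** *Let $f_n$ be symmetric complex kernels of order $m\to\infty$, with $|f_n|\le1$. Let $U_Nf_n$ be their U-statistics. Every subsequence has a further subsequence and a series $\Psi(\rho)=\sum_{j\ge0}W_j\rho^j$, with $W_j\ge0$ and $\sum_j W_j\le1$, such that for every $\rho\in[0,1)$,*

$$Ef_n(S)\overline{f_n(S')}\to\Psi(\rho)\quad\text{if }|S\cap S'|/m\to\rho,$$

$$E|U_Nf_n|^2\to\Psi(\rho)\quad\text{if }m/N\to\rho.$$

*In particular $|Ef_n|^2\to\Psi(0)$. The size $N$ may be random and independent of the data, with $m/N\to\rho$ in probability.*

*Proof.* Let $W_{j,n}$ be the squared $L^2$ norm of the order-$j$ part of the Hoeffding decomposition. By orthogonality, with $d=|S\cap S'|$, the two expectations equal

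$$\sum_jW_{j,n}\binom dj\Big/\binom mj\qquad\text{and}\qquad\sum_jW_{j,n}\binom mj\Big/\binom Nj.$$

Choose a subsequence along which every $W_{j,n}$ converges. The bound $\binom aj/\binom bj\le(a/b)^j$ for $a\le b$ permits passage to the limit. Bounded convergence handles random $N$. ∎

**Lemma A.2 (Domination).** *Given $C\ge1$ and $w_0,\eta>0$, there is $\epsilon>0$ with the following property. Suppose probability measures satisfy $\mu'\le C\mu$. Suppose also that, for some $w\in[w_0,1]$, both $|\hat\mu|^2$ and $|\hat\mu'|^2$ are within $\epsilon$ of $g_w$ in norm. Then $\|\hat\mu-\hat\mu'\|\le\eta$.*

*Proof.* Otherwise take counterexamples with $\epsilon\to0$ and $w_n\to w$. Let $\check\mu_n$ be the reflection of $\mu_n$, and put $\nu_n=\mu_n'*\check\mu_n$.

We have $\nu_n\le C\,\mu_n*\check\mu_n$, where $\mu_n*\check\mu_n\Rightarrow N(0,2w)$. Also $|\hat\nu_n|\to g_w$. Hence $\nu_n$ is tight, and by (H) every limit point is $N(0,2w)$. Therefore

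$$|\hat\mu_n-\hat\mu_n'|^2=|\hat\mu_n|^2+|\hat\mu_n'|^2-2\,\mathrm{Re}\,\hat\nu_n\to0$$

pointwise. Bounded convergence gives a contradiction. ∎

## Appendix B. Proof of the Structural Facts

### B.1 Proof of Proposition 4.1

Fix $s$ and $\eta>0$. Suppose the event $F_n=\{\hat\nu_n(s)>e^{-\tau s^2/2}+\eta\}$ has probability at least $p>0$ along a subsequence. The measures $\pi_n=E(\nu_n\mid F_n)$ satisfy

$$\pi_n\le p^{-1}E\nu_n,\qquad 0\le\hat\pi_n\le p^{-1}E\hat\nu_n.$$

They are tight, and by (H) every limit point is $N(0,\tau)$. This contradicts the definition of $F_n$.

Downward deviations are excluded in the same way. Thus $\hat\nu_n(s)$ converges in probability for every $s$. Integration in $s$ gives convergence in norm, in probability. ∎

### B.2 Proof of Proposition 4.2

For $a>0$ and a positive variable $G$, write $[G]_a=(EG^{-a})^{-1/a}$. This functional is homogeneous and increasing. It is superadditive by the reverse Minkowski inequality. Let $E_*$ average over $A_t$ given the data. We prove, for bounded functions of the subsample,

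$$[E_*g(A_t)]_q\,[E_*g'(A_t)]_q\ge1\qquad\text{if }g,g'>0\text{ and }gg'\ge1, \tag{5}$$

$$[E_*e^{f(A_t)}]_{q'}\ge e^{Ef(A_t)}\qquad\text{if one insertion raises }f\text{ by at most }1. \tag{6}$$

Both are trivial for $n=0$, and we use induction. For a subsample $A$ of the first $n-1$ observations, set

$$\bar g(A)=\big[(1-t)g(A)+t\,g(A\cup\{X_n\})\big]_a,$$

where the bracket integrates over $X_n$ only. Let $A_t^-$ be the part of $A_t$ among the first $n-1$ observations. Superadditivity in $X_n$, followed by integration over the other observations, gives

$$[E_*g(A_t)]_a\ge[E_*\bar g(A_t^-)]_a. \tag{7}$$

*Proof of (5).* Take $a=q$ and put $\ell(x)=(1-t+te^x)^{-q}$. We claim that $\ell(x)+\ell(-x)\le2$.

Since $q+1=1/t$, the derivative of this sum is nonpositive at $x\ge0$ exactly when

$$\log\frac{1-t+te^x}{1-t+te^{-x}}\le2tx.$$

Both sides vanish at zero. The derivative of the left side is

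$$1+\frac{2t-1}{t^2+(1-t)^2+2t(1-t)\cosh x}\le2t,$$

because $t\ge1/2$. This proves the claim.

Now let $e^x=g(A\cup\{X_n\})/g(A)$. Since $g'\ge1/g$,

$$\bar g(A)\,\bar g'(A)\ge\{E\ell(x)\,E\ell(-x)\}^{-1/q}\ge1.$$

Together with (7), this completes the induction.

*Proof of (6).* For $x\le1$ we have $(1-t+te^x)^{-q'}\le1-q'tx$. To see this, subtract the left side from the right. The difference vanishes at zero, and its derivative has the sign of

$$x-(1+q')\log(1-t+te^x).$$

This function is concave and vanishes at 0 and 1. It is therefore nonpositive for $x\le0$ and nonnegative on $[0,1]$.

Take $a=q'$, $g=e^f$ and $x=f(A\cup\{X_n\})-f(A)$. We obtain $\bar g\ge e^{\bar f}$, where

$$\bar f(A)=(1-t)f(A)+t\,E_{X_n}f(A\cup\{X_n\}).$$

One insertion raises $\bar f$ by at most 1, and $E\bar f(A_t^-)=Ef(A_t)$. So (7) completes the induction.

*Conclusion.* For (a), let $g=1/\epsilon$ on $\mathcal E$ and $g=1$ elsewhere, and let $g'=1/g$. Then $E_*g\le2$ when $u\le\epsilon$, and $E_*g'\le2\epsilon$ when $u\ge1-\epsilon$. Substitution in (5) gives (a).

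For (b), let $f=\min\{d(\cdot,\mathcal E),\log(1/\epsilon)\}$. Then $E_*e^f\le2$ when $u\ge1-\epsilon$. Hence the left side of (6) is at most $2p^{-1/q'}$, which gives (b). ∎

## Appendix C. Proof of Theorem 4.3

Suppose the theorem fails for some $\gamma$ and $\varepsilon$. Then there is a sequence of counterexamples with $n\to\infty$, $\delta_n\to0$ and $k/n\to\beta\in(0,1)$.

Put $\mathcal C_n=\{\Delta_n\le\delta_n\}$. We must have $P(\mathcal C_n)>\varepsilon$. Let $Q_n=P(\,\cdot\mid\mathcal C_n)$. We show that, along a subsequence and for suitable constants and normal variables, (3) and (4) hold with $Q_n$-probability tending to one. This is a contradiction.

### Step 1: Most bags have normal differences

Put $\hat w=\hat v(1-\hat K)$. Under $Q_n$, the law of $Y$ tends to $N(0,1)$. Its conditional law given the data, the fit and the bag has a nonnegative characteristic function. Let $\zeta(A)$ be the Kolmogorov distance of this conditional law from $\Phi$. Proposition 4.1 gives $\zeta(A)\to0$ in $Q_n$-probability.

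Set $\zeta=0$ on samples of size at most $k$. Since $\int_0^1P(|A_t|=N)\,dt=1/(n+1)$,

$$\int_0^1E_{Q_n}\zeta(A_t)\,dt\le E_{Q_n}\zeta(A)\to0.$$

Along a subsequence, $\zeta(A_t)\to0$ in $Q_n$-probability for almost every $t$. Let $\mathcal T$ be the set of such $t$ in $(\max\{\beta,1/2\},1)$.

### Step 2: The fit is asymptotically deterministic

Let $\tau(A)$ be the median of $(H_1-H_2)^2/2$ given $A$, divided by the median of $\chi_1^2$. This function of the bag does not involve the fit. The functions $\log(1-K)$, for $K\in\mathcal K$, are equicontinuous on compact subsets of $[0,1)$. Thus, for $t\in\mathcal T$, Step 1 gives

$$\tau(A_t)/\hat w(\beta/t)\to1\quad\text{in }Q_n\text{-probability}.$$

Let $b_n(t)$ be a median of $\hat w(\beta/t)$ under $Q_n$. Fix $\eta>0$, and apply Proposition 4.2(a) to

$$\mathcal E=\{A:|A|>k,\ \tau(A)\le(1+\eta)b_n(t)\}.$$

On $\mathcal C_n\cap\{\hat w(\beta/t)\le b_n(t)\}$ we have $u\to1$ in probability, and this event has probability at least $\varepsilon/2$. On $\mathcal C_n\cap\{\hat w(\beta/t)>(1+2\eta)b_n(t)\}$ we have $u\to0$ in probability. The probability of the second event must therefore tend to zero. The lower side is symmetric. Hence $\hat w(\beta/t)/b_n(t)\to1$ in $Q_n$-probability.

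Fix $t_0\in\mathcal T$, and rescale $h$ and the fit so that $b_n(t_0)=1$. Since $1-\rho\le1-\hat K(\rho)\le1$, the fit is now tight in $(0,\infty)\times\mathcal K$. Along a subsequence it converges in law under $Q_n$ to some $(v,K)$.

For each $t\in\mathcal T$, the variable $v\{1-K(\beta/t)\}$ is almost surely constant. A countable dense subset of $\mathcal T$ determines this analytic function. So $(v,K)$ is deterministic.

Rescale again so that $v=1$, and put $w=1-K$. In $Q_n$-probability,

$$\hat v\to1,\qquad \hat V\to K(\beta)=:\sigma^2. \tag{8}$$

Define $e(A)=\big\||\phi_A|^2-g_{w(k/|A|)}\big\|$, which again does not involve the fit. Step 1 now yields, in $Q_n$-probability,

$$e(A)\to0,\qquad e(A_t)\to0\quad(t\in\mathcal T). \tag{9}$$

### Step 3: No bounded set of observations is influential

Fix $b\in(\max\{\beta,1/2\},1)$ and put $m=\lfloor bn\rfloor$. For a sample $T$ of size $m$, define

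$$J_r(T)=\max_{R\subset T,\ |R|\le r}\|\phi_{T\setminus R}-\phi_T\|.$$

We claim that $J_r(T)\to0$ in $Q_n$-probability for every fixed $r$, when $T$ is a uniform size-$m$ subset of $\mathcal D_n$.

Define

$$\bar e(T)=\frac1n\sum_{N=k+1}^m\binom mN^{-1}\sum_{a\subset T,\ |a|=N}e(a).$$

By (9), $\bar e(T)\to0$ in $Q_n$-probability.

Fix $\beta<b_1<b_2<b$. Draw $L$ uniformly from the integers in $[b_1n,b_2n]$, and draw a uniform size-$L$ subset $G$ of $T$. Fix any $R\subset T$ with $|R|\le r$. Given its size, $G\setminus R$ is a uniform subset of $T\setminus R$. Therefore

$$\phi_T=E(\phi_G\mid T),\qquad \phi_{T\setminus R}=E(\phi_{G\setminus R}\mid T).$$

Below, $C$ denotes constants independent of $n$, $T$ and $R$. For $a\subset T\setminus R$,

$$P(G\setminus R=a\mid T)=\sum_{R'\subset R}P(L=|a|+|R'|)\binom m{|a|+|R'|}^{-1}\le\frac Cn\binom m{|a|}^{-1}.$$

The inequality holds because the nonzero terms have $|a|/m$ bounded away from 0 and 1. Thus both $E\{e(G)\mid T\}$ and $E\{e(G\setminus R)\mid T\}$ are at most $C\bar e(T)$.

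A uniform size-$k$ subset of $G$ avoids $R$ with probability bounded below. Hence $\mu_{G\setminus R}\le C\mu_G$. Moreover, $w(k/|G|)$ and $w(k/|G\setminus R|)$ are bounded below and differ by $o(1)$ uniformly.

Given $\eta>0$, take $\epsilon$ from Lemma A.2. That lemma and Markov's inequality give, for large $n$,

$$\|\phi_{T\setminus R}-\phi_T\|\le E\big(\|\phi_{G\setminus R}-\phi_G\|\ \big|\ T\big)\le\eta+C\bar e(T)/\epsilon.$$

The right side does not depend on $R$, which proves the claim.

Call a size-$m$ sample *steady* if $J_{2r_n}(T)\le\eta_n$. Choose $r_n\to\infty$ and $\eta_n\to0$ so slowly that a uniform size-$m$ subset of $\mathcal D_n$ is steady with $Q_n$-probability tending to one. If two steady samples differ in at most $2r_n$ entries, comparison with their common part gives

$$\|\phi_T-\phi_{T'}\|\le2\eta_n. \tag{10}$$

### Step 4: Repairing the kernel

Let $\pi_1,\pi_2,\dots$ be weakly dense among the probability measures on $\mathbb R$. For any size-$m$ sample $T$, call $T'$ a *steady neighbor* if it is steady and differs from $T$ in at most $r_n$ entries.

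Define $\tilde\mu_T$ to be the first $\pi_i$ such that $\|\hat\pi_i-\phi_{T'}\|<\eta_n$ for some steady neighbor $T'$. If there is no steady neighbor, take $\pi_1$. Write $\tilde\phi_T$ for its characteristic function. By (10),

$$\|\tilde\phi_T-\phi_{T'}\|\le3\eta_n\quad\text{for every steady neighbor }T'. \tag{11}$$

For a larger sample $A$, define $\tilde\mu_A$ and $\tilde\phi_A$ by averaging over its size-$m$ subsets. Then $\tilde\phi_A(s)$ is a U-statistic of order $m$ with a bounded symmetric kernel.

Fix $t\in\mathcal T\cap(b,1)$. Let $\mathcal E_n$ consist of the samples $A'$ with the following three properties:

- $\big||A'|/n-t\big|\le\epsilon_n$;
- $e(A')\le\epsilon_n$;
- at most a fraction $\epsilon_n$ of the size-$m$ subsets of $A'$ are not steady.

If $\epsilon_n\to0$ slowly enough, then $Q_n(A_t\in\mathcal E_n)\to1$, by (9) and Step 3. Hence $P(u\ge1-\epsilon_n')\ge\varepsilon/2$ for some $\epsilon_n'\to0$, where $u=P(A_t\in\mathcal E_n\mid\mathcal D_n)$. Proposition 4.2(b) now gives, under the *unconditional* law $P$,

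$$d(A_t,\mathcal E_n)=O_P(1). \tag{12}$$

Suppose $A'\in\mathcal E_n$ is within $r_n$ insertions and deletions of $A_t$. Order the union of the two samples at random, and take the first $m$ elements of each. This couples uniform size-$m$ subsets of $A_t$ and $A'$ so that they differ in at most $r_n$ entries. Averaging (11) gives

$$\|\tilde\phi_{A_t}-\phi_{A'}\|\le3\eta_n+2\epsilon_n. \tag{13}$$

By (12), such an $A'$ exists with $P$-probability tending to one. So $|\tilde\phi_{A_t}|^2\to g_{w(\beta/t)}$ in norm, in $P$-probability. These are characteristic functions, so the convergence also holds at each $s$. Consequently,

$$E|\tilde\phi_{A_t}(s)|^2\to e^{-s^2w(\beta/t)}\qquad\text{for all }s\in\mathbb R\text{ and }t\in\mathcal T\cap(b,1). \tag{14}$$

### Step 5: Continuation to overlap zero

Fix $s$, and apply Lemma A.1 to the kernel $T\mapsto\tilde\phi_T(s)$. By (14), every limiting series satisfies

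$$\Psi(\rho)=\exp\{-s^2w(\beta\rho/b)\}$$

at the points $\rho=b/t$. These points form a set of positive measure. Both sides are analytic in the unit disc, so they agree throughout it. Taking $\rho=0$ and $\rho=b$ gives

$$|E\tilde\phi_{\mathcal D_n}(s)|^2\to e^{-s^2},\qquad E|\tilde\phi_{\mathcal D_n}(s)|^2\to e^{-s^2w(\beta)}. \tag{15}$$

Let $c_n$ be a median of $E\tilde\mu_{\mathcal D_n}$. By (C) and the first limit in (15), this measure centered at $c_n$ tends to $N(0,1)$.

Let $\tilde M_n$ be the smallest median of $\tilde\mu_{\mathcal D_n}$, and note that $w(\beta)\ge1-\beta>0$. Apply Proposition 4.1 to the second limit in (15), and then apply (C). This shows that $\tilde\mu_{\mathcal D_n}$ centered at $\tilde M_n$ tends to $N(0,w(\beta))$ in $P$-probability. That is,

$$\tilde\phi_{\mathcal D_n}(s)=e^{is\tilde M_n-s^2w(\beta)/2}+o_P(1).$$

Taking expectations yields $Ee^{is(\tilde M_n-c_n)}\to e^{-s^2K(\beta)/2}$. Therefore

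$$\tilde M_n-c_n\Rightarrow N(0,\sigma^2)\quad\text{under }P. \tag{16}$$

We now return to the original kernel. Under $Q_n$, the fraction of steady size-$m$ subsets of $\mathcal D_n$ tends to one. By (11), $\|\phi_{\mathcal D_n}-\tilde\phi_{\mathcal D_n}\|\to0$ in $Q_n$-probability. Hence, for some $\epsilon_n''\to0$, the event

$$\mathcal G_n=\big\{d_K\big(\mu_{\mathcal D_n},N(\tilde M_n,w(\beta))\big)\le\epsilon_n''\big\}$$

satisfies $Q_n(\mathcal G_n)\to1$. On $\mathcal G_n$ we have $M_n-\tilde M_n=o(1)$.

Define $\tilde H_n=h(X_1,\dots,X_k)$ on $\mathcal G_n$. Elsewhere, draw $\tilde H_n$ from $N(\tilde M_n,w(\beta))$. Both $\mathcal G_n$ and $\tilde M_n$ are symmetric in the data. Given the unordered data, $h(X_1,\dots,X_k)$ has law $\mu_{\mathcal D_n}$. Together with (16), this gives $\tilde H_n-c_n\Rightarrow N(0,1)$ under $P$.

Quantile coupling provides standard normal variables $Z_n,Z_n'$ such that $\tilde M_n-c_n-\sigma Z_n$ and $\tilde H_n-c_n-Z_n'$ tend to zero in $P$-probability. They also tend to zero in $Q_n$-probability, because $Q_n\le P/\varepsilon$. With (8), this proves (3) and (4) for $v_0=1$ and $c=c_n$, with $Q_n$-probability tending to one. Undoing the rescaling completes the proof. ∎

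## Appendix D. Proof of the Remaining Results

### D.1 Proof of Corollary 4.4

Apply Theorem 4.3 with a small $\varepsilon'$, and take $\delta\le\varepsilon'$. On $\mathcal A$, outside an event of probability $\varepsilon'$,

$$\sigma^2\ge\kappa v_0/2,\qquad |\hat V/\sigma^2-1|\le2\varepsilon'/\kappa,\qquad |U_n-c-\sigma Z|\le3\varepsilon'\sqrt{v_0}.$$

The Wald interval can then miss $c$ only if $|Z|>z_{\alpha/2}-C\varepsilon'$, where $C$ depends only on $\alpha$ and $\kappa$. This gives the first bound once $\varepsilon'$ is small.

For the second bound, use independent copies of the coupling, so that $c$ cancels. Replacing $\hat V$ by $\tilde V$ only changes $C$. ∎

### D.2 Proof of Theorem 4.5

It suffices to verify each convergence along a further subsequence of an arbitrary subsequence. Appendix C applies whenever $\delta_n\to0$ and $P(\mathcal C_n)$ is bounded below. When we deduce Assumption 1, we take $v_n$ to be a median of $\hat v$ under $Q_n$.

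*Part (a), necessity.* Choose $\delta_n\to0$ with $P(\mathcal C_n)\to1$. Then (9) holds under $P$, so

$$E|\phi_{A_t}(s)|^2\to e^{-s^2w(\beta/t)}\qquad(t\in\mathcal T). \tag{17}$$

Apply Lemma A.1 to the order-$k$ kernel $S\mapsto\phi_S(s)$. By analyticity, $\Psi(\rho)=e^{-s^2w(\rho)}$ on $[0,1)$. Thus $h(S)-h(S')\Rightarrow N(0,2w(\rho))$ whenever the overlap fraction tends to $\rho<1$. Since $w(0)=1$, Assumption 1 follows.

*Part (a), sufficiency.* Rescale so that $v_n=1$. Choose a subsequence along which Lemma A.1 holds for $S\mapsto\phi_S(s)$ at every rational $s$, with limits $\Psi_s$.

Suppose the overlap fraction tends to $\rho<1$. By Assumption 1 and symmetry, every limit law of $h(S)-h(S')$ is centered normal. Its characteristic function at rational $s$ is $\Psi_s(\rho)$. So the limit is unique, say $N(0,2w(\rho))$, and $w(0)=1$.

For rational $s\ne0$, the function

$$\frac{\Psi_s(\rho)-\Psi_s(0)}{s^2}=\frac{e^{-s^2w(\rho)}-e^{-s^2}}{s^2}$$

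belongs to $\mathcal K$, since its coefficients sum to at most $(1-e^{-s^2})/s^2\le1$. Letting $s\to0$ shows that $K=1-w$ belongs to $\mathcal K$.

Two independent subsamples of a size-$N$ bag have overlap fraction $k/N+o_P(1)$. Hence, for the deterministic fit $(1,K)$, the unconditional law of $Y$ tends to $N(0,1)$. Its conditional law given the data has a nonnegative characteristic function. Proposition 4.1 gives $\Delta_n\to0$ in probability. For the full sequence, use the fit $(v_n,K_n)$, with $K_n$ minimizing $E\Delta_n$ to within $1/n$.

*Part (b).* Fix $t\in\mathcal T\cap(b,1)$. By (12), outside an event of arbitrarily small probability, $A_t$ is within a fixed distance $r$ of some $A'\in\mathcal E_n$. Let $A''$ be their common part.

A uniform size-$m$ subset of $A'$ lies in $A''$ with probability bounded below. So the fraction of size-$m$ subsets of $A''$ that are not steady is $O(\epsilon_n)$. The coupling of Step 4 and (10) give $\|\phi_{A''}-\phi_{A'}\|\to0$.

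By (C), $\mu_{A''}$ centered at its median tends to $N(0,w(\beta/t))$. By Assumption 2, $\mu_{A_t}$ centered at the same point has the same limit. With (13), we obtain

$$\|\phi_{A_t}-\tilde\phi_{A_t}\|\to0\quad\text{in }P\text{-probability}.$$

Now (14) gives (17) for $t\in\mathcal T\cap(b,1)$, and Assumption 1 follows as before.

Taking expectations also shows that the law of $h(X_1,\dots,X_k)$ is at distance $o(1)$ from $E\tilde\mu_{\mathcal D_n}$. Hence $h(X_1,\dots,X_k)-c_n\Rightarrow N(0,1)$. Every median of $h$ therefore differs from $c_n$ by $o(1)$, and it can replace $c_n$ in (4).

*Part (c).* Use Appendix C with $P(\mathcal C_n)\to1$. Then $h-c_n\Rightarrow N(0,1)$, so the scale used there is asymptotic to that of Assumption 1. Uniform integrability gives $c_n-\theta\to0$ and $V^{(h)}\to1$.

The measure $\mu_{\mathcal D_n}$ centered at $M_n$ tends to $N(0,w(\beta))$ in probability, and $M_n-\theta$ is tight. Since $E\mu_{\mathcal D_n}$ is the law of $h$, uniform integrability controls the tails of $\mu_{\mathcal D_n}$ in mean. Thus $U_n-M_n\to0$ in probability, and $U_n-\theta\Rightarrow N(0,\sigma^2)$.

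By Jensen's inequality, $(U_n-\theta)^2$ is uniformly integrable. Hence $\mathrm{Var}(U_n)\to\sigma^2$, which is positive by hypothesis. Combining this with (8) proves all three statements. ∎
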